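\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}

\title{Approximation thresholds for dynamic control of learning in anti-coordination network games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic control problem of Eksin and Paarporn, in which a planner overrides the decisions of $n$ learning players on a bipartite network so that no two neighbors take the preferred action. Their vertex cover policy is feasible, but it can cost $n/2$ when the optimal cost $J^*$ is at most two. We give a deterministic polynomial-time policy that never costs more than theirs and always costs at most $(n+J^*)/3+1$. For fixed payoff constants and $J^*=o(n)$, it costs at most $(1/4+o(1))n$. It is within one of the optimum if no player's degree exceeds the number of active neighbors that makes the player yield. Unless $\mathrm P=\mathrm{NP}$, each of the last three guarantees is sharp. The first cannot be lowered by a term linear in $n$ at any level $J^*/n\in(0,1/2)$ when arbitrarily small payoff constants are allowed. For every fixed pair of payoff constants in $(0,1)$, the fraction $1/4$ cannot be lowered, and the degree condition cannot be relaxed by one.
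\end{abstract}

\section{Introduction}

Selfish learning in a network can settle on outcomes that a planner wants to avoid. In an epidemic, for example, a sick and a healthy individual may both find it rational to keep their normal activity while they are in contact. A planner can prevent such outcomes by overriding some decisions and letting the other players respond. Since overrides are costly, two questions arise: how much control is necessary, and how close to this amount an efficient algorithm can get.

Eksin and Paarporn \cite{EP} formalized these questions as the minimum player control for anti-coordination (MPCAC) problem. Their main control result \cite[Theorem 2]{EP} is that a vertex cover of a reduced bipartite network yields a feasible dynamic policy. They show that this policy is optimal when the preferred action is dominant for every player \cite[Corollary 1]{EP}, and they give no approximation guarantee for other games. Related work falls into three groups. The first concerns other targeting objectives. Das and Eksin \cite{DE} maximize the number of anti-coordinating links under a budget, and analyze greedy selection through submodularity in expectation on dense bipartite networks. Como, Durand and Fagnani \cite{CDF} prove that finding a smallest sufficient control set in a supermodular game is NP-hard. The second group concerns the complexity of equilibria and convergence in anti-coordination games without control \cite{CY,Qiu}. The third concerns independent $k$-dominating sets \cite{BHW,Nagy}, which describe the anti-coordinating profiles that persist without control when the payoff constants are equal. Deciding their existence is NP-complete on general graphs for $k=2$ \cite{BHW}. We know of no earlier approximation guarantee or hardness result for dynamic MPCAC.

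In this paper, we keep the game and the learning dynamics of \cite{EP} (Sections \ref{sec:game} and \ref{sec:learning}). We first show that varying the action profile over time cannot reduce the long-run control effort. This determines the optimal cost $J^*$ up to an additive one by an optimization over independent sets (Section \ref{sec:problem}). We then replace the vertex cover of a reduced network by a vertex cover of an augmented network, whose additional nodes reward the planner for making players yield voluntarily (Section \ref{sec:policy}). The resulting policy never costs more than that of \cite{EP}, and it costs at most $(n+J^*)/3+1$ in every game with $n$ players. The bound improves to $(1/4+o(1))n$ for fixed payoff constants and $J^*=o(n)$, and to $J^*+1$ when no degree exceeds the player's yielding threshold (Theorem \ref{thm:main}).

We match these three bounds by NP-hardness results (Theorem \ref{thm:hard} in Section \ref{sec:limits}). The result matching the first bound holds at every level $J^*/n\in(0,1/2)$, and needs one payoff constant to be small in terms of the level and the accuracy. The other two hold for all payoff constants in $(0,1)$. Finally, we show that on even line networks with payoff constants in $(1/2,1)$ the new policy lowers the cost from at least $n/2$ to at most two (Section \ref{sec:benchmark}).

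\section{Anti-coordination network games}\label{sec:game}

The players $\cN=\{1,\dots,n\}$ are the vertices of a bipartite network $\cG$ with sides $\cS_0$ and $\cS_1$. Player $i\in\cS_s$ has type $s_i=s$ and neighborhood $\cN_i\subseteq\cS_{1-s}$. It chooses $a_i\in[0,1]$ and receives
\begin{equation}
u_i(a)=a_i\Big(1-c_{s_i}\sum_{j\in\cN_i}a_j\Big).
\end{equation}
Throughout, the payoff constants satisfy $c_0,c_1\in(0,1)$, and they are rational when given as input to an algorithm. Action 1 is the preferred action, and a player who takes action 0 yields. We define the \emph{thresholds}
\begin{equation}
\theta_s:=\lfloor 1/c_s\rfloor+1\ge2,\qquad \theta(i):=\theta_{s_i},\qquad \theta:=\max\{\theta_0,\theta_1\}.
\end{equation}
In a binary profile, player $i$ strictly prefers to yield exactly when at least $\theta(i)$ of its neighbors take action 1. We split the players by degree into
\begin{equation}
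L:=\{i:|\cN_i|<\theta(i)\},\qquad H:=\cN\setminus L,
\end{equation}
and write $L_s=L\cap\cS_s$ and $H_s=H\cap\cS_s$.

\section{Decentralized learning dynamics}\label{sec:learning}

Under the learning rule of \cite{EP}, a player takes action 0, action 1, or an undecided action $\epsilon\in(0,1)$. One round of learning maps the profile $a$ to $\Phi(a)$, where
\begin{equation}\label{eq:learning}
\Phi(a)_i=\begin{cases}
1&\text{if } c_{s_i}\sum_{j\in\cN_i}\lceil a_j\rceil<1,\\
0&\text{if } c_{s_i}\sum_{j\in\cN_i}\lfloor a_j\rfloor>1,\\
\epsilon&\text{otherwise.}
\end{cases}
\end{equation}

A profile achieves \emph{maximum anti-coordination} if it is the indicator $\one_I$ of an independent set $I$ of $\cG$. For such a set, let
\begin{equation}
D(I):=\{i:|\cN_i\cap I|\ge\theta(i)\},\qquad C(I):=\cN\setminus(I\cup D(I)).
\end{equation}
A member of $I$ has no neighbor in $I$. Hence $I$, $D(I)$ and $C(I)$ partition $\cN$, and \eqref{eq:learning} gives
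\begin{equation}\label{eq:response}
\Phi(\one_I)_i=1\ \text{ for } i\in I,\qquad \Phi(\one_I)_i=0\iff i\in D(I).
\end{equation}
Thus $C(I)$ is the set of players who must be controlled to hold the profile $\one_I$. Note that $D(I)\subseteq H$. We define
\begin{equation}
\kappa(I):=|C(I)|=n-|I|-|D(I)|,\qquad \kappa^*:=\min_{I\text{ independent}}\kappa(I).
\end{equation}
We have $\kappa^*=0$ if and only if some strict Nash equilibrium achieves maximum anti-coordination.

\section{Maximum anti-coordination problem}\label{sec:problem}

A \emph{policy} $\Pi$ specifies, for each $t\ge0$, a set $\cX^t\subseteq\cN$ and forced actions $\delta_i^t\in\{0,1\}$ for $i\in\cX^t$. Starting from $y^0=(\epsilon,\dots,\epsilon)$, play evolves by
\begin{equation}
a_i^t=\begin{cases}\delta_i^t&\text{if }i\in\cX^t,\\ y_i^t&\text{otherwise,}\end{cases}
\qquad y^{t+1}=\Phi(a^t).
\end{equation}

\begin{definition}[Dynamic MPCAC \cite{EP}]
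A policy is feasible if $a^t$ achieves maximum anti-coordination for all $t\ge n$. Its cost and its long-run cost are
\begin{equation}\label{eq:cost}
J(\Pi):=\frac1n\sum_{t=1}^n|\cX^t|+J_\infty(\Pi),\qquad
J_\infty(\Pi):=\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^T|\cX^t|.
\end{equation}
The optimal cost $J^*$ is the infimum of $J$ over feasible policies.
\end{definition}

We use an upper limit so that every policy has a cost. Our results are unchanged if control at $t=0$ is also charged, because our policies do not use it and our lower bounds involve only $J_\infty$.

We recall the policy $\Pi_v$ of \cite[Theorem 2]{EP}. It applies no control before time $n$. It then selects a vertex cover $V$ of the network induced by $\{i:y_i^n\ne0\}$, and imposes the profile $\one_{I_v}$ with $I_v:=\{i:y_i^n\ne0\}\setminus V$. The cover depends on a tuning parameter. When this parameter is zero, $V$ is a minimum vertex cover and is found in polynomial time. After time $n$, the policy holds $\one_{I_v}$ by controlling $V$ and every other player who would leave the profile, unless the profile is an equilibrium and needs no control. If some $1/c_s$ is an integer, an indifferent player becomes undecided under \eqref{eq:learning}. We understand $\Pi_v$ to control such players as well, since feasibility requires it.

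For any independent set $I$, we define the policy $\Pi(I)$ as follows. It agrees with $\Pi_v$ for $t\le n$. At time $n+1$ it imposes $\one_I$. For $t\ge n+2$ it forces the players in $C(I)$ to take action 0. The next lemma shows that policies of this form attain the least long-run cost.

\begin{lemma}\label{lem:stationary}
Every feasible policy has $J_\infty\ge\kappa^*$, and a feasible policy with $a^t=\one_I$ for all $t\ge n$ has $J_\infty\ge\kappa(I)$. For every independent set $I$, the policy $\Pi(I)$ is feasible, with $J_\infty(\Pi(I))=\kappa(I)$ and $J(\Pi(I))\le\kappa(I)+1$. In particular,
\begin{equation}\label{eq:sandwich}
\kappa^*\le J^*\le\kappa^*+1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider a feasible policy and write $a^t=\one_{I_t}$ for $t\ge n$. A player who is uncontrolled at time $t+1$ either belongs to $I_{t+1}$, or takes action 0 and so belongs to $D(I_t)$ by \eqref{eq:response}. Therefore
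\begin{equation}
|\cX^{t+1}|\ge n-|I_{t+1}|-|D(I_t)|=\kappa(I_t)+|I_t|-|I_{t+1}|.
\end{equation}
Summing over $t$ gives $\sum_{t=n+1}^T|\cX^t|\ge\sum_{t=n}^{T-1}\kappa(I_t)-n$, which proves both lower bounds.

Under $\Pi(I)$, we have $a^n=\one_{I_v}$, and \eqref{eq:response} gives $a^t=\one_I$ for all $t>n$. The policy is therefore feasible with long-run cost $\kappa(I)$. The first term of its cost is $|\cX^n|/n\le1$.
\end{IEEEproof}

\section{An improved policy for general networks}\label{sec:policy}

By Lemma \ref{lem:stationary}, we should choose $I$ to make $|I|+|D(I)|$ large. A minimum vertex cover accounts only for the first term. We account for part of the second term by adding nodes to the network.

For each $i\in H$, fix a \emph{witness set} $W_i\subseteq\cN_i$ with $|W_i|=\theta(i)$. For an independent set $I$, let
\begin{equation}
g(I):=|I|+|\{i\in H:W_i\subseteq I\}|.
\end{equation}
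Since $W_i\subseteq I$ implies $i\in D(I)$, we have $\kappa(I)\le n-g(I)$.

\begin{definition}[Augmented network]
The network $\cG^+$ has a node with support $\{i\}$ for each $i\in\cN$, and a further node with support $W_i$ for each $i\in H$. Two nodes are adjacent if a player in the support of one is a neighbor in $\cG$ of a player in the support of the other.
\end{definition}

Every support consists of players of a single type. Hence $\cG^+$ is bipartite with at most $2n$ nodes, and a minimum vertex cover of it can be found in polynomial time by bipartite matching. The construction is an instance of the conflict graph of pseudo-Boolean optimization \cite{BH}, and is related to the selection problem of \cite{Rhys}.

\begin{lemma}\label{lem:cover}
Let $Y$ be the complement of a minimum vertex cover of $\cG^+$, and let $I^+$ be the union of the supports of the nodes in $Y$. Then $I^+$ is independent in $\cG$, and $\kappa(I^+)\le n-g(I)$ for every independent set $I$ of $\cG$.
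\end{lemma}
\begin{IEEEproof}
Two neighbors cannot lie in one support, nor in the supports of two nonadjacent nodes. Hence $I^+$ is independent. For any independent set $I$, exactly $g(I)$ nodes have their support inside $I$, and these nodes are pairwise nonadjacent. As $Y$ is a maximum independent set of $\cG^+$, we obtain $g(I)\le|Y|\le g(I^+)\le n-\kappa(I^+)$.
\end{IEEEproof}

We will choose the witness sets from a good initial profile. To produce candidates, we ignore the players in $H_s$ for one type $s$. For $Z\subseteq\cS_s$, let
\begin{align}
I_s(Z)&:=Z\cup\{j\in\cS_{1-s}:\cN_j\cap Z=\emptyset\},\\
f_s(Z)&:=|L_s\setminus Z|+|\{j\in\cS_{1-s}:0<|\cN_j\cap Z|<\theta_{1-s}\}|.
\end{align}
The set $I_s(Z)$ is independent, and $f_s(Z)$ counts the members of $C(I_s(Z))$ outside $H_s$. Thus
\begin{equation}\label{eq:candidate}
\kappa(I_s(Z))\le|H_s|+f_s(Z).
\end{equation}

\begin{lemma}\label{lem:round}
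For each $s\in\{0,1\}$, a set $Z_s\subseteq\cS_s$ with the following properties can be computed in deterministic polynomial time. If $\kappa^*=0$, then $f_s(Z_s)=0$. If $\kappa^*\le\theta^{-K}n$ for a real number $K>2$, then
\begin{equation}
f_s(Z_s)\le\frac{8|\cS_{1-s}|+4n}{K-2}.
\end{equation}
The algorithm does not need to know $\kappa^*$ or $K$.
\end{lemma}

The proof, given in the appendix, rounds a linear program at several scales and keeps the best outcome. Averaging over scales is an idea from Zwick's algorithm for almost satisfiable Horn formulas \cite{Zwick}; see also \cite{GZ}. We can now state the algorithm and the main result.

\begin{algorithm}[Augmented vertex cover]\label{alg}\hfill
\begin{enumerate}
\item Compute $I_v$, and the sets $Z_0,Z_1$ of Lemma \ref{lem:round}.
\item Let $I^\circ$ minimize $\kappa$ among $I_v$, $I_0(Z_0)$ and $I_1(Z_1)$.
\item Choose witness sets with $W_i\subseteq\cN_i\cap I^\circ$ for $i\in D(I^\circ)$, and arbitrary witness sets for the other $i\in H$.
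\item Compute $I^+$ as in Lemma \ref{lem:cover}, and return $\Pi^+:=\Pi(I^+)$.
\end{enumerate}
\end{algorithm}

With the tuning parameter of $\Pi_v$ set to zero, the algorithm runs in deterministic polynomial time. If $\Pi_v$ has already been computed for another value of the parameter, its set $I_v$ may be used instead.

\begin{theorem}\label{thm:main}
For every bipartite network and all $c_0,c_1\in(0,1)$, the policy $\Pi^+$ is feasible for dynamic MPCAC and satisfies the following.
\begin{itemize}
\item[(a)] $J(\Pi^+)\le J(\Pi_v)$.
\item[(b)] $J_\infty(\Pi^+)\le(n+\kappa^*)/3$, and hence $J(\Pi^+)\le(n+J^*)/3+1$.
\item[(c)] If $\kappa^*=0$, then $J(\Pi^+)\le n/4+1$. If $\kappa^*\le\theta^{-K}n$ for some $K>2$, then
\begin{equation}
J(\Pi^+)\le\Big(\frac14+\frac4{K-2}\Big)n+1.
\end{equation}
\item[(d)] If $|\cN_i|\le\theta(i)$ for all $i$, then $J_\infty(\Pi^+)=\kappa^*$, and hence $J(\Pi^+)\le J^*+1$.
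\end{itemize}
\end{theorem}
\begin{IEEEproof}
Feasibility follows from Lemmas \ref{lem:stationary} and \ref{lem:cover}. By Lemma \ref{lem:stationary}, it remains to bound $\kappa(I^+)$. Let $I^*$ be an independent set with $\kappa(I^*)=\kappa^*$.

(a) By step 3, $W_i\subseteq I^\circ$ if and only if $i\in D(I^\circ)$. Thus $g(I^\circ)=n-\kappa(I^\circ)$, and Lemma \ref{lem:cover} gives
\begin{equation}\label{eq:seed}
\kappa(I^+)\le\min\{\kappa(I_v),\kappa(I_0(Z_0)),\kappa(I_1(Z_1))\}.
\end{equation}
The policy $\Pi_v$ holds $\one_{I_v}$, so $J_\infty(\Pi_v)\ge\kappa(I_v)\ge J_\infty(\Pi^+)$. The two policies have the same first term in \eqref{eq:cost}.

(b) Each side $\cS_s$ is independent and contains the witness sets of all players in $H_{1-s}$. Hence $g(\cS_s)=n-|L_{1-s}|$, and Lemma \ref{lem:cover} gives
\begin{equation}\label{eq:sides}
\kappa(I^+)\le|L_0|,\qquad\kappa(I^+)\le|L_1|.
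\end{equation}
Moreover, $L\setminus I^*\subseteq C(I^*)$, so $g(I^*)\ge|I^*|\ge|L|-\kappa^*$. Lemma \ref{lem:cover} then gives $\kappa(I^+)\le|H|+\kappa^*$. Adding this to the two inequalities in \eqref{eq:sides} yields $3\kappa(I^+)\le n+\kappa^*$.

(c) By \eqref{eq:candidate} and \eqref{eq:seed}, we have $\kappa(I^+)\le|H_s|+f_s(Z_s)$ for $s=0,1$. The sets $L_0,L_1,H_0,H_1$ partition $\cN$. Adding these two inequalities to \eqref{eq:sides} therefore yields
\begin{equation}
4\kappa(I^+)\le n+f_0(Z_0)+f_1(Z_1).
\end{equation}
By Lemma \ref{lem:round}, the last two terms vanish if $\kappa^*=0$, and they sum to at most $16n/(K-2)$ if $\kappa^*\le\theta^{-K}n$.

(d) The degree condition forces $W_i=\cN_i$ for all $i\in H$. Then $g(I)=n-\kappa(I)$ for every independent set $I$. Lemma \ref{lem:cover} with $I=I^*$ gives $\kappa(I^+)=\kappa^*$.
\end{IEEEproof}

For fixed payoff constants and $J^*=o(n)$, we may let $K\to\infty$ in (c), which gives $J(\Pi^+)\le(1/4+o(1))n$. By (a), the policy $\Pi^+$ is optimal whenever $\Pi_v$ is. This includes the case of \cite[Corollary 1]{EP}, where $c_{s_i}|\cN_i|<1$ for all $i$ and no player ever yields voluntarily. The condition in (d) is $c_{s_i}(|\cN_i|-1)\le1$. It allows players to respond to their neighbors, and it holds on all line and ring networks.

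\begin{remark}
We postpone the switch to $\one_{I^+}$ until time $n+1$ only to obtain (a). Imposing $\one_{I^+}$ at time $n$ also contributes at most one to \eqref{eq:cost}, so (b)--(d) hold for that policy too.
\end{remark}

\section{Limits of efficient control}\label{sec:limits}

The following result matches parts (b), (c) and (d) of Theorem \ref{thm:main}, in that order. The payoff constants and the rational parameters $\gamma,\xi$ are fixed, and the input is the network.

\begin{theorem}\label{thm:hard}
There is an absolute constant $B$ such that the following hold for $c_0,c_1\in(0,1)$.
\begin{itemize}
\item[(a)] Let $0<\gamma<1/2$ and $0<\xi<\min\{\gamma,(1-2\gamma)/3\}$. If $c_1\le\xi^B$, it is NP-hard to distinguish
\begin{equation}
\kappa^*\le\gamma n\qquad\text{from}\qquad\kappa^*\ge\Big(\frac{1+\gamma}3-\xi\Big)n.
\end{equation}
\item[(b)] Let $0<\xi<1/4$. It is NP-hard to distinguish $\kappa^*=0$ from $\kappa^*\ge(1/4-\xi)n$.
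\item[(c)] Let $0<\xi<1$. On networks with $|\cN_i|\le\theta(i)+1$ for all $i$, it is NP-hard to distinguish $\kappa^*=0$ from $\kappa^*\ge n^{1-\xi}$.
\end{itemize}
\end{theorem}

The proof is in the appendix. By \eqref{eq:sandwich}, the same gaps hold for $J^*$, with one added to the smaller value. To interpret them, assume $\mathrm P\ne\mathrm{NP}$ and consider polynomial-time algorithms that return a feasible policy and its cost.

Over all games with $J^*\le\gamma n+1$, the smallest fraction of $n$ that such an algorithm can guarantee asymptotically is exactly $(1+\gamma)/3$. For any fixed payoff constants and games with $J^*\le1$, this fraction is exactly $1/4$, and it remains $1/4$ if the bound on $J^*$ is relaxed to any larger function that is $o(n)$. Finally, allowing one more neighbor than in Theorem \ref{thm:main}(d) rules out an additive error $O(n^{1-\xi})$ for every $\xi>0$.

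\section{Comparison on benchmark networks}\label{sec:benchmark}

\subsection{Line network}

The gain over $\Pi_v$ can be linear in $n$ even on the line $1,2,\dots,n$ with alternating types.

\begin{proposition}\label{prop:line}
Let $n\ge4$ be even and $c_0,c_1\in(1/2,1)$. On the line network, $1\le J^*\le J(\Pi^+)\le2$, whereas $J(\Pi_v)\ge n/2$ for every value of the tuning parameter.
\end{proposition}
\begin{IEEEproof}
Here $\theta_0=\theta_1=2$ and $L=\{1,n\}$. Suppose that $\kappa(I)=0$. Then $1\in I$, so $2\in D(I)$ and $3\in I$. Continuing along the line gives $n-1\in I$. This implies $n\in C(I)$, a contradiction. The set of odd players has $\kappa=1$, so $\kappa^*=1$. The first claim follows from Lemma \ref{lem:stationary} and Theorem \ref{thm:main}(d).

Without control, the endpoints decide on action 1 and all other players stay undecided. Hence $V$ covers the whole line and $|V|\ge n/2$. No player is indifferent in a binary profile, and $\kappa^*>0$, so $\one_{I_v}$ is not an equilibrium. Thus $\Pi_v$ controls $V$ forever.
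\end{IEEEproof}

For this case, \cite[Proposition 6(d)]{EP} lists a cost below one. The policy given there eventually releases all players, so it is infeasible by Lemma \ref{lem:stationary}.

\subsection{Discussion}

Proposition \ref{prop:line} shows that $\Pi_v$ satisfies none of the bounds (b)--(d) of Theorem \ref{thm:main} in general. Theorem \ref{thm:hard}(b) also explains the form of our guarantees: unless $\mathrm P=\mathrm{NP}$, no efficient policy has cost $o(n)\cdot\max\{J^*,1\}$ on all networks. A constant ratio is possible for the long-run number of uncontrolled players. Indeed, Theorem \ref{thm:main}(b) gives
\begin{equation}
n-J_\infty(\Pi^+)\ge\frac{2n-\kappa^*}3\ge\frac23(n-\kappa^*).
\end{equation}
Taking $\gamma$ small in Theorem \ref{thm:hard}(a) shows that any larger constant ratio is NP-hard to achieve over all payoff constants.

The restriction on $c_1$ in Theorem \ref{thm:hard}(a) cannot be removed unless $\mathrm P=\mathrm{NP}$. For fixed payoff constants and sufficiently small $\gamma$, Theorem \ref{thm:main}(c) guarantees a fraction strictly below $1/3$.

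\section{Conclusion}

We reduced dynamic MPCAC, up to an additive one, to the choice of a single independent set, and chose this set through a vertex cover of an augmented bipartite network. The resulting policy is never worse than the vertex cover policy of \cite{EP}, and its three performance guarantees are matched by hardness results. We have not determined the best guarantee when the payoff constants and a positive ratio $J^*/n$ are both fixed, and we have not treated the static version of MPCAC.

\appendix

\subsection{Proof of Lemma \ref{lem:round}}

Write $r=\theta_{1-s}$. For $x\in[0,1]^{\cS_s}$ and $j\in\cS_{1-s}$, let $\sigma_j=\sum_{i\in\cN_j}x_i$. Consider the linear program
\begin{equation}
\begin{aligned}
\min_{x\in[0,1]^{\cS_s},\,w\ge0}\quad&\sum_{i\in L_s}(1-x_i)+\sum_{j\in\cS_{1-s}}w_j\\
\text{s.t.}\quad&rx_i\le\sigma_j+rw_j\quad\text{for all }j\in\cS_{1-s},\ i\in\cN_j.
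\end{aligned}
\end{equation}
Let $\kappa(I^*)=\kappa^*$. The indicators of $I^*\cap\cS_s$ and $C(I^*)\cap\cS_{1-s}$ form a feasible pair $(x,w)$, because a neighbor of $I^*$ lies in $D(I^*)$ or in $C(I^*)$. Since $L_s\setminus I^*\subseteq C(I^*)$, the optimal value is at most $\kappa^*$. From now on, let $(x,w)$ be an optimal solution.

For $\ell=0,\dots,\lfloor\log_2n\rfloor$, let $Z(\ell)$ contain each $i\in\cS_s$ independently with probability $\min\{1,2^\ell x_i\}$. The distribution of a sum of independent Bernoulli variables is computable by dynamic programming. Hence so is the expectation of $f_s(Z(\ell))$, also after some memberships are fixed. Fixing them one at a time without increasing the conditional expectation, we find in polynomial time a set of value at most $\mathbb E f_s(Z(\ell))$. Let $Z_s$ minimize $f_s$ among these sets and the support of $x$.

Suppose that $\kappa^*=0$. Then $x_i=1$ on $L_s$, and $\sigma_j\ge rx_i$ for all $j$ and $i\in\cN_j$. Applying this to the largest $x_i$ shows that each $j$ has either no neighbor or at least $r$ neighbors in the support of $x$. Thus $f_s(Z_s)=0$.

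Suppose now that $1\le\kappa^*\le\theta^{-K}n$. For $i\in L_s$, we have $\Pr(i\notin Z(\ell))\le1-x_i$. For $j\in\cS_{1-s}$, the union bound gives
\begin{equation}\label{eq:union}
p_j(\ell):=\Pr\big(0<|\cN_j\cap Z(\ell)|<r\big)\le2^\ell\sigma_j.
\end{equation}
We may thus assume $\sigma_j>0$. Let $z=\max_{i\in\cN_j}x_i$ and distinguish two cases.

\emph{Case 1: $\sigma_j<(r-\frac12)z$.} The constraint gives $rw_j>z/2$, so $\sigma_j<rz<2r^2w_j$. By \eqref{eq:union},
\begin{equation}\label{eq:case1}
p_j(\ell)\le2^{\ell+1}\theta^2w_j.
\end{equation}

\emph{Case 2: $\sigma_j\ge(r-\frac12)z$.} Give each $i\in\cN_j$ an independent exponential clock of rate $x_i$, which rings at most once. After any $r-1$ or fewer clocks have rung, the remaining total rate is at least $\sigma_j-(r-1)z\ge\sigma_j/(2r)$. The time $T$ of the $r$th ring therefore satisfies $\mathbb ET\le2r^2/\sigma_j$. Since $1-e^{-2^\ell x_i}\le\min\{1,2^\ell x_i\}$, the count $|\cN_j\cap Z(\ell)|$ stochastically dominates the number of rings by time $2^\ell$. Markov's inequality gives $p_j(\ell)\le\Pr(T>2^\ell)\le2r^2/(2^\ell\sigma_j)$. With $u_\ell=2^\ell\sigma_j$, we conclude that
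\begin{equation}
p_j(\ell)\le\min\{u_\ell,\,1,\,2r^2/u_\ell\}.
\end{equation}
The terms with $u_\ell\le1$ sum to at most 2, as do those with $u_\ell\ge2r^2$. At most $2+2\log_2r$ indices remain. Hence
\begin{equation}\label{eq:case2}
\sum_\ell p_j(\ell)\le6+2\log_2r\le8\log_2\theta.
\end{equation}

Let $m=\lceil(K-2)\log_2\theta\rceil$. Then $2^m\le2\theta^{K-2}$, and $m-1\le\log_2n$ because $\theta^K\le n$. By \eqref{eq:case1} and \eqref{eq:case2},
\begin{align}
\sum_{\ell=0}^{m-1}\mathbb Ef_s(Z(\ell))
&\le8|\cS_{1-s}|\log_2\theta+m\sum_{i\in L_s}(1-x_i)+2^{m+1}\theta^2\sum_jw_j\nonumber\\
&\le8|\cS_{1-s}|\log_2\theta+2^{m+1}\theta^2\kappa^*\nonumber\\
&\le8|\cS_{1-s}|\log_2\theta+4n.
\end{align}
The left side is at least $mf_s(Z_s)$. Dividing by $m\ge(K-2)\log_2\theta$ and using $\log_2\theta\ge1$ completes the proof.

\subsection{Preliminaries for the proof of Theorem \ref{thm:hard}}

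A \emph{Label Cover} instance consists of a bipartite graph $(P,Q,F)$, an alphabet $\Sigma$, and a relation $\psi_e\subseteq\Sigma^2$ for each edge $e\in F$. A labeling of $P\cup Q$ satisfies $e=uv$, with $u\in P$ and $v\in Q$, if the pair of labels of $u$ and $v$ lies in $\psi_e$. The value of the instance is the largest fraction of edges satisfied by a labeling. We use the following standard consequence of the PCP theorem. It is obtained by applying parallel repetition \cite{Raz} to the clause--variable game of 3SAT-5 \cite{Feige}.

\begin{fact}\label{fact:lc}
There is an absolute constant $B_0\ge1$ such that, for each fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish Label Cover instances of value 1 from those of value at most $\delta$. This holds for instances in which vertices on the same side have the same degree, and in which $|\Sigma|$ and all degrees are at most $\delta^{-B_0}$.
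\end{fact}

Our reductions use two standard devices: joining inconsistent partial assignments by edges \cite{FGLSS}, and decoding short lists of labels at random \cite{LY,Feige}. They also share the following gadget.

For each type $s$ that needs them, we create $\theta_{1-s}-2$ \emph{helpers} of type $s$, which are shared by all gadgets. A \emph{test} on a set $O$ of other type-$s$ players consists of two new players. The \emph{leaf} has type $s$ and is adjacent only to the \emph{tester}. The tester has type $1-s$ and is adjacent to the leaf, to the type-$s$ helpers, and to all of $O$. For any independent set $I$, a test has two properties.
\begin{itemize}
\item[(T1)] If $I$ contains the leaf, the helpers and a member of $O$, then neither the leaf nor the tester is in $C(I)$.
\item[(T2)] If $I\cap O=\emptyset$, then the leaf or the tester is in $C(I)$.
\end{itemize}
In (T1), the tester has at least $\theta_{1-s}$ neighbors in $I$. In (T2), it has at most $\theta_{1-s}-1$, and the leaf has degree $1<\theta_s$. Thus neither is in $D(I)$, and they cannot both be in $I$.

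\subsection{Proof of Theorem \ref{thm:hard}(a)}

Set $B=42B_0+1$, $\eta=\xi/2$ and $\delta=\eta^7$. Take an instance from Fact \ref{fact:lc}, with maximum degree $d$ and $q=|\Sigma|$. By adding unused labels, we may assume $1/\eta\le q\le\delta^{-B_0}$. Let $k=\lceil\eta q\rceil$, so that $\eta q\le k\le2\eta q\le q$.

\emph{Construction.} Create a type-0 player, called an \emph{option}, for each triple $(uv,\alpha,\beta)$ with $uv\in F$ and $(\alpha,\beta)\in\psi_{uv}$. This option \emph{proposes} $\alpha$ for $u$ and $\beta$ for $v$. An \emph{atom} is a pair $(e,\alpha)\in F\times\Sigma$. An option \emph{hits} this atom if it proposes $\alpha$ for an endpoint of $e$. Each atom is hit by at most $2dq$ options.

Create the type-0 helpers, and let $b$ be the total number of options and helpers. Let $M$ be the least multiple of $(|F|q)^k$ with $\eta M\ge\max\{b,1\}$. Add the following players.
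\begin{itemize}
\item Add $M$ tests, divided equally among the edges $e\in F$. A test assigned to $e$ is on the set of options of the form $(e,\alpha,\beta)$.
\item Add $M$ type-1 players, called \emph{sentinels}, divided equally among the ordered $k$-tuples of atoms. A sentinel is adjacent to every option that hits one of its atoms.
\item Add $z=\lfloor(3\gamma-5\eta)M/(1-2\gamma)\rfloor\ge0$ isolated edges.
\end{itemize}
The network is bipartite, has polynomial size, and has $n=3M+b+2z$ players. Since $\xi<1/2$, we have $\delta\ge\xi^{14}$. The degree of a sentinel is therefore at most
\begin{equation}
2dqk\le2\delta^{-3B_0}\le\xi^{-B}\le1/c_1<\theta_1,
\end{equation}
so all sentinels belong to $L$. Both endpoints of an isolated edge belong to $L$ as well.

\emph{Value 1.} Fix a labeling that satisfies all edges, and select for each edge the option that agrees with it. The selected options hit at most a fraction $2/q$ of the atoms. Hence at most $2kM/q\le4\eta M$ sentinels have a selected neighbor. Let $I$ consist of the selected options, all leaves and helpers, the sentinels without a selected neighbor, and one endpoint of each isolated edge. This set is independent. By (T1) and the choice of $z$,
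\begin{equation}
\kappa(I)\le z+4\eta M+b\le z+5\eta M\le\gamma(3M+2z)\le\gamma n.
\end{equation}

\emph{Value at most $\delta$.} Let $I$ be any independent set. Let $\Lambda(u)$ be the set of labels proposed for $u$ by options in $I$, and let $\mu$ be the fraction of atoms hit by options in $I$. The average of $|\Lambda(u)\cup\Lambda(v)|$ over $uv\in F$ equals $\mu q$.

Suppose first that $\mu q>\eta^{-2}$. The fraction of sentinels with no neighbor in $I$ is $(1-\mu)^k\le e^{-1/\eta}\le\eta$. All other sentinels lie in $L\setminus I\subseteq C(I)$.

Suppose next that $\mu q\le\eta^{-2}$. By Markov's inequality, $|\Lambda(u)\cup\Lambda(v)|\le\eta^{-3}$ on all but a fraction $\eta$ of the edges. Let $p$ be the fraction of edges $e$ for which $I$ contains an option $(e,\alpha,\beta)$. Label each vertex $u$ independently and uniformly from $\Lambda(u)$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $(p-\eta)\eta^6$. It is at most $\delta=\eta^7$, so $p\le2\eta$. By (T2), at least $(1-2\eta)M$ tests contain a member of $C(I)$.

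Each isolated edge also meets $C(I)$. In both cases, therefore, $\kappa(I)\ge z+(1-2\eta)M$. The choices of $z$ and $M$ give
\begin{equation}
z-\gamma n=(1-2\gamma)z-3\gamma M-\gamma b\ge-5\eta M-1-b\ge-7\eta M.
\end{equation}
Consequently,
\begin{equation}
3\kappa(I)\ge n+z-b-6\eta M\ge(1+\gamma)n-14\eta M\ge(1+\gamma-3\xi)n,
\end{equation}
where the last step uses $M\le n/3$ and $\eta=\xi/2$.

\subsection{Proof of Theorem \ref{thm:hard}(b)}

Take an instance from Fact \ref{fact:lc} with $\delta=1/2$, and fix $k$ with $(3/4)^k\le\xi$. A \emph{block} is a complete bipartite network with $\theta_1$ players of type 0 and $\theta_0$ players of type 1. Each player $i$ of a block has exactly $\theta(i)$ neighbors in it.

\emph{Construction.} Create a type-0 option for each element of $(P\times\Sigma)^k$, and a type-1 option for each element of $(Q\times\Sigma)^k$. Join a type-0 option to a type-1 option if the first has a coordinate $(u,\alpha)$ and the second has a coordinate $(v,\beta)$ with $uv\in F$ and $(\alpha,\beta)\notin\psi_{uv}$. Extend each option to a block of its own by adding new players. Create the helpers of both types, and let $b$ be the number of players created so far.

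Let $M$ be the least multiple of $|P|^k|Q|^k$ with $\xi M\ge b$. Add $M$ tests divided equally among the tuples in $P^k$, and $M$ tests divided equally among the tuples in $Q^k$. A test assigned to a tuple is on the set of options whose sequence of vertices is that tuple. The network is bipartite, has polynomial size, and has $n=4M+b\le(4+\xi)M$ players.

\emph{Value 1.} Fix a labeling that satisfies all edges, and select the options that agree with it in every coordinate. No two selected options are adjacent. Let $I$ contain all leaves and helpers, and one side of each block. We take the side that contains the option if the option is selected, and the other side if it is not. Then $I$ is independent, and every block player outside $I$ is in $D(I)$. Every test satisfies the hypothesis of (T1). Hence $\kappa(I)=0$.

\emph{Value at most $1/2$.} Let $I$ be any independent set. Let $P'\subseteq P$ and $Q'\subseteq Q$ be the sets of vertices that occur in options in $I$. Give each such vertex a label with which it occurs in one of these options, and label the other vertices arbitrarily. By independence, all edges between $P'$ and $Q'$ are satisfied. By regularity on each side, these edges form a fraction at least $|P'|/|P|+|Q'|/|Q|-1$ of $F$. Hence one of $|P'|/|P|$ and $|Q'|/|Q|$ is at most $3/4$. On that side, at most $(3/4)^kM\le\xi M$ tests have an option in $I$. By (T2),
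\begin{equation}
\kappa(I)\ge(1-\xi)M\ge\frac{1-\xi}{4+\xi}\,n\ge\Big(\frac14-\xi\Big)n.
\end{equation}

\subsection{Proof of Theorem \ref{thm:hard}(c)}

We reduce from Monotone 3SAT, in which every clause has only positive or only negative literals. This problem is NP-complete \cite[Problem LO2]{GJ}. By repeating literals, we may assume that each clause has three. Call the value true \emph{state 0} and the value false \emph{state 1}. A clause then requires, for some $s$, that one of its variables $x,y,z$ be in state $s$.

\emph{Variable gadgets.} A variable that needs $m\ge1$ outside connections is represented by $m$ disjoint blocks, defined as in the proof of part (b). In block $j$, choose a type-0 player $u_j$ and a type-1 player $v_j$. Replace each edge $u_jv_j$ by $u_jv_{j+1}$, with indices modulo $m$. This preserves all degrees. The gadget is connected, because a block remains connected after one edge is deleted. In block $j$, designate one \emph{port} different from $u_j$ and $v_j$. It can be of either type, since both sides have at least two players. The ports are pairwise nonadjacent. Each port will receive one outside neighbor, and the other players none.

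Say that the gadget is in state $s$ if $I$ contains exactly its type-$s$ players. In either state, the gadget is disjoint from $C(I)$. Conversely, suppose that $I$ is independent and $\kappa(I)=0$. A player $i$ of the gadget that is not a port has degree $\theta(i)$. So either $i\in I$ and none of its neighbors is in $I$, or $i\notin I$ and all of them are. Every edge of the gadget has such an endpoint, and thus has exactly one endpoint in $I$. By connectivity, the gadget is in one of the two states.

\emph{Clause gadgets.} For a clause on $x,y,z$ with required state $s$, introduce new variables $w,w'$ and two \emph{gates} $(w;x,y)$ and $(w';w,z)$. The gate $(w;x,y)$ is a player of type $1-s$. It is adjacent to $\theta_{1-s}-1$ type-$s$ ports of $w$, one type-$s$ port of $x$, and one type-$s$ port of $y$. The other gate is defined in the same way. Also attach a new type-$s$ player of degree one to a type-$(1-s)$ port of $w'$. Every connection uses a fresh port, so $|\cN_i|\le\theta(i)+1$ for all players.

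Suppose that $\kappa(I)=0$. The player of degree one is in $L$, hence in $I$, so $w'$ is in state $s$. The gate $(w';w,z)$ then has a neighbor in $I$ and must belong to $D(I)$. This requires $w$ or $z$ to be in state $s$. If $w$ is, the same argument shows that $x$ or $y$ is. The states therefore satisfy the formula.

Conversely, take a satisfying assignment. For each clause, put $w$ in state $s$ exactly when $x$ or $y$ is in state $s$, and put $w'$ in state $s$. Select the corresponding side of every variable gadget, and all players of degree one. Each gate then has either no selected neighbor or at least $\theta_{1-s}$ of them. Adding the gates of the first kind gives an independent set with $\kappa=0$.

The network, with $n_0$ players, thus has $\kappa^*=0$ if the formula is satisfiable and $\kappa^*\ge1$ otherwise. Take $N=n_0^{\lceil1/\xi\rceil}$ disjoint copies, so that $n=Nn_0$. Since $\kappa^*$ is additive over disjoint unions, the two cases become $\kappa^*=0$ and $\kappa^*\ge N\ge n^{1-\xi}$.

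\end{document}
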